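# Barzilai-Borwein method with variable sample size converging to local minimizers of sampled stochastic linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the sample average approximation, with a fixed finite sample, of the expected residual reformulation of a stochastic linear complementarity problem based on the min function. Krejić, Krklec Jerinkić and Rapajić proved that the accumulation points of a smoothing Barzilai-Borwein (BB) method with variable sample size are Clarke stationary. They assumed bounded iterates, a sample variance bounded away from zero and summable line search tolerances. We modify the method, replacing smoothing by a comparison of at most two convex pieces of the objective. For arbitrary data and arbitrary nonnegative tolerances tending to zero, the whole sequence of iterates then converges to a local minimizer. The convergence is R-linear for geometrically decaying tolerances. For tolerances of order $k^{-p}$, $p>0$, the error is $O(k^{-p/2})$, and this order is attained for an admissible choice of parameters. We also show that, for the original smoothing method, boundedness of the iterates follows from the other two assumptions.

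**Key words.** Stochastic linear complementarity problems, variable sample size, nonmonotone line search, local minimizers, convergence rate

**AMS subject classifications.** 90C33, 90C26, 65K05

## 1 Introduction

Let $M(\omega)\in R^{n,n}$ and $q(\omega)\in R^n$ be random. The stochastic linear complementarity problem (SLCP) asks for a vector $x$ with $\min\{x,M(\omega)x+q(\omega)\}=0$ for all $\omega$. Such a vector need not exist, so Chen, Fukushima [8] proposed to minimize the expected squared residual. Given a sample $(M^j,q^j)=(M(\omega^j),q(\omega^j))$, $j=1,\dots,N_{\max}$, the Sample Average Approximation (SAA) of their problem is

$$\hat f_{N_{\max}}(x)\to\min,\quad x\ge0,\qquad\text{where}\quad \hat f_N(x)=\frac1N\sum_{j=1}^N\|\min\{x,M^jx+q^j\}\|^2. \tag{1}$$

In general this objective is nonsmooth and nonconvex, and its level sets may be unbounded.

Smoothing methods for this reformulation were developed in Zhang, Chen [25] and Li et al. [19]. Krejić, Krklec Jerinkić and Rapajić [17] combined smoothing with a Barzilai-Borwein (BB) direction [3], a nonmonotone line search with tolerances $\varepsilon_k$, and a sample size $N_k$ that varies as in [16]. Their main result, Theorem 3 of [17], says that every accumulation point is Clarke stationary for (1). It assumes that

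- the iterates are bounded;
- the lack of precision, a multiple of the sample standard deviation of the smoothed squared residuals, stays away from zero;
- $\sum_k\varepsilon_k<\infty$.

The first assumption is justified in [17] for stochastic $R_0$ matrices. The second rules out convergence to a common solution of the sampled problems. The conclusion allows the iterates to stay at a strict local maximizer, as Example 1 below shows.

Several later results apply to broader problem classes. For upper-$\mathcal C^2$ objectives, Aragón-Artacho et al. [1] and Kanzow et al. [14] prove that accumulation points of nonmonotone subgradient methods are critical. Under the Kurdyka-Łojasiewicz property, the whole sequence converges in Kanzow, Lehmann [15], given an accumulation point, and in Atenas et al. [2], given bounded iterates and a summability condition on the sampling errors. These limits need not be local minimizers. Directional stationarity of accumulation points is obtained in Pang et al. [23], Beck, Hallak [5], Feng, Yuan [10] and Greenstein, Hallak [12]. For piecewise affine least squares it implies local minimality, see Cui, Pang [9]. Nonsummable tolerances are admitted in the complexity analysis of Grapiglia, Sachs [11] for smooth problems.

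In this paper we modify the method of [17] so that all three assumptions can be dropped and the conclusion strengthened. For every sample, every $x^0\ge0$ and all nonnegative tolerances $\varepsilon_k\to0$, the modified method eventually uses the full sample, and its iterates converge to a local minimizer $x^*$ of (1). Moreover,

$$\|x^k-x^*\|^2+|\hat f_{N_{\max}}(x^k)-\hat f_{N_{\max}}(x^*)|=O(R_k),\qquad R_k=\theta^k+\sum_{j<k}\theta^{k-j}\varepsilon_j+\sup_{j\ge k}\varepsilon_j, \tag{2}$$

where $\theta\in(0,1)$ depends on the sample and the parameters. To our knowledge, convergence of the iterates for (1) under such weak conditions is new, even with a merely stationary limit. The iterates can have infinite length, so the usual finite length argument cannot give this result. For the unmodified method of [17] we prove that the first assumption follows from the other two. As in [17], all results concern problem (1) with finite $N_{\max}$.

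The main tool is a bound on the diameter of a sequence of gradient steps in terms of its largest residual, independent of the number of steps. It rests on an induction on dimension, an idea used in the perceptron cycling theorem of Block, Levin [7] and in Meshulam's theorem on products of projections [21], see also [4]. Combining an error bound with finiteness of the set of stationary values goes back to Luo, Tseng [20], see also [9], [18]. Our choice of pieces borrows the comparison of nearly active pieces from [23], the use of finitely many directions from [5], and the selection of a piece at a perturbed point from [10].

Section 2 describes the structure of the objective and proves the diameter bound. Section 3 states the method, and Section 4 contains the convergence results. The last section gives three examples. No numerical experiments are reported.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e^1,\dots,e^n$ for the unit coordinate vectors. Minima and maxima of vectors are componentwise. For an index set $B$, the vector $x_B$ consists of the components of $x$ in $B$, and $B^c$ is the complement of $B$. The sample is fixed and arbitrary.

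Let $T_N=\{1,\dots,n\}\times\{1,\dots,N\}$. For $t=(i,j)$ put $a_t(x)=x_i$ and $b_t(x)=[M^jx+q^j]_i$. Each set $\sigma\subseteq T_N$ defines a *piece*

$$f_{N,\sigma}(x)=\frac1N\Big(\sum_{t\in\sigma}\big(a_t(x)^2+\min\{b_t(x),0\}^2\big)+\sum_{t\in T_N\setminus\sigma}b_t(x)^2\Big).$$

Finally, let $J_N(x)=\{t\in T_N: a_t(x)\le b_t(x)\}$. The first lemma shows that (1) is a sum of minima of convex functions, a class of problems studied in [24].

**Lemma 1.** *There are $L,H>0$ such that the following hold for all $N\le N_{\max}$ and $\sigma\subseteq T_N$.*

*a) The function $f_{N,\sigma}$ is convex on $R^n$ and its gradient is $L$-Lipschitz.*

*b) For $x\ge0$ we have $\hat f_N(x)\le f_{N,\sigma}(x)$, with equality if $\sigma=J_N(x)$.*

*c) The function $f_{N,\sigma}$ attains its minimum $f^*_{N,\sigma}$ over $R^n_+$. For each $x\ge0$ there is a minimizer $z\ge0$ with*

$$\|x-z\|^2\le H\big(f_{N,\sigma}(x)-f^*_{N,\sigma}\big). \tag{3}$$

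*Proof.* a) The functions $b^2$ and $\min\{b,0\}^2$ are convex with 2-Lipschitz derivatives. So one can take $L=2+2\max_j\|M^j\|^2$.

b) For $a\ge0$ we have $\min\{a,b\}^2=\min\{a^2+\min\{b,0\}^2,\ b^2\}$. The minimum on the right is attained by the first term if $a\le b$, and by the second otherwise.

c) Since $\min\{b,0\}^2=\min_{u\ge0}(b-u)^2$, there is an affine map $G$ with $f_{N,\sigma}(x)=\min_{u\ge0}\|G(x,u)\|^2$. The image of the nonnegative orthant under $G$ is a polyhedron. Its point $r$ of least norm satisfies

$$\|G(x,u)\|^2\ge\|r\|^2+\|G(x,u)-r\|^2,\qquad (x,u)\ge0.$$

Thus $f^*_{N,\sigma}=\|r\|^2$, and the $x$-part of each point of the nonempty set $Z=\{(x,u)\ge0:G(x,u)=r\}$ is a minimizer. Hoffman's error bound [13] gives $H$ such that $\operatorname{dist}((x,u),Z)^2\le H\|G(x,u)-r\|^2$ for all $(x,u)\ge0$. Taking the optimal $u$ for the given $x$ yields (3). There are finitely many pieces, so one $H$ serves for all. □

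We now turn to the diameter bound. For a finite family $\mathcal H$ of affine functions on $R^n$ and $\delta\ge0$, let

$$W_{\mathcal H}(x,\delta)=\operatorname{span}\{\nabla h:\ h\in\mathcal H,\ |h(x)|\le\delta\}.$$

**Definition 1.** *A sequence $x^0,\dots,x^m$ is a $\delta$-chain for $\mathcal H$ if $\|x^{k+1}-x^k\|\le\delta$ and $x^{k+1}-x^k\in W_{\mathcal H}(x^k,\delta)$ for all $k<m$.*

**Lemma 2.** *There is a constant $C_{\mathcal H}$, depending only on $\mathcal H$, such that every $\delta$-chain with $\delta>0$ satisfies $\|x^m-x^0\|\le C_{\mathcal H}\delta$.*

*Proof.* Let $\Lambda\ge1$ bound the norms $\|\nabla h\|$, $h\in\mathcal H$.

Case 1. Suppose that all $h\in\mathcal H$ are linear. For a subfamily $\mathcal G$, let $U$ be the span of its gradients and $P_U$ the orthogonal projector onto $U$. The function $\max_{h\in\mathcal G}|h|$ is a norm on $U$, and $h(x)=h(P_Ux)$ for $h\in\mathcal G$. Hence there is $K\ge1$, common to all subfamilies, such that

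$$\|P_Ux\|\le K\max_{h\in\mathcal G}|h(x)|,\qquad x\in R^n. \tag{4}$$

Given a chain, put $W_k=W_{\mathcal H}(x^k,\delta)$ and $U=W_0+\dots+W_{m-1}$, and call $\dim U$ its rank. Define $c_0=0$ and $c_r=2K(1+\Lambda(1+c_{r-1}))$. We prove by induction that $\|x^m-x^0\|\le c_r\delta$ for chains of rank at most $r$. This is clear for $r=0$.

Let the rank be $r\ge1$, and let $l$ be the smallest index with $W_0+\dots+W_l=U$. For $k\le l$, the chain $x^0,\dots,x^k$ has rank less than $r$, so $\|x^k-x^0\|\le c_{r-1}\delta$. Therefore each $h$ with $|h(x^k)|\le\delta$ for some $k\le l$ satisfies $|h(x^0)|\le(1+\Lambda c_{r-1})\delta$. The gradients of these functions span $U$, and (4) gives $\|P_Ux^0\|\le c_r\delta/2$.

Next let $l'$ be the largest index with $W_{l'}+\dots+W_{m-1}=U$. For $l'\le k<m$, the chain $x^{k+1},\dots,x^m$ has rank less than $r$, so $\|x^k-x^m\|\le(1+c_{r-1})\delta$. The same argument gives $\|P_Ux^m\|\le c_r\delta/2$. Since $x^m-x^0\in U$, the induction is complete. Thus $C_{\mathcal H}=c_n$ works.

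Case 2. In general, let $\mathcal H'$ consist of the linear parts of the functions in $\mathcal H$, and put $C'=C_{\mathcal H'}$. The range of an affine map is closed and there are finitely many subfamilies. So there is $\delta_0>0$ with the following property: if all functions of a subfamily have absolute value at most $\delta_0$ at the same point, then they have a common zero. Put $\delta_1=\delta_0/(1+\Lambda C')$.

For $\delta\le\delta_1$ we show $\|x^m-x^0\|\le C'\delta$ by induction on $m$. Assume $\|x^k-x^0\|\le C'\delta$ for all $k<m$. Every $h$ with $|h(x^k)|\le\delta$ for some $k<m$ then satisfies $|h(x^0)|\le\delta_0$. These functions have a common zero $z$, and so $h(x)=\nabla h^T(x-z)$ for each of them. Hence $x^0-z,\dots,x^m-z$ is a $\delta$-chain for $\mathcal H'$, and Case 1 applies.

For $\delta>\delta_1$, put $b=\max_{h\in\mathcal H}|h(0)|$. The sequence is a $(\delta+b)$-chain for $\mathcal H'$, so $\|x^m-x^0\|\le C'(1+b/\delta_1)\delta$. □

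We will apply Lemma 2 both to the pieces and to the smoothing functions of [17]. For $\mu>0$ the latter can be written as

$$\hat f_N(x,\mu)=\frac1N\sum_{t\in T_N}\phi(a_t(x),b_t(x),\mu)^2,\qquad \phi(a,b,\mu)=\min\{a,b\}-\frac{\max\{\mu/2-|a-b|,0\}^2}{2\mu}.$$

The partial derivatives of $\phi$ in $a$ and $b$ are nonnegative and sum to one. They agree with those of the min function if $|a-b|\ge\mu/2$. Also, $|\phi-\min\{a,b\}|\le\mu/8$ and $|\partial\phi/\partial\mu|\le1/8$. With $\Delta=\sqrt n\,|\mu-\mu'|/8$ it follows that

$$\hat f_N(x,\mu')\le\big(\hat f_N(x,\mu)^{1/2}+\Delta\big)^2\le(1+\Delta)\big(\hat f_N(x,\mu)+\Delta\big). \tag{5}$$

Let $\mathcal H_0$ consist of the coordinate functions $x_i$ and the functions $a_t-b_t$, $t\in T_{N_{\max}}$. Let $\mathcal A$ be the finite set of affine maps $Ax+c$ whose components form a sublist of $(a_t/\sqrt N,\ b_t/\sqrt N)_{t\in T_N}$ for some $N\le N_{\max}$.

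**Definition 2.** *Let $\mu\ge0$. A vector $g$ is a $\mu$-gradient at $x$ if, for some map in $\mathcal A$,*

$$g=2A^T(Ax+c+\xi)+u,\qquad \|\xi\|\le\sqrt n\,\mu,\quad u\in W_{\mathcal H_0}(x,\mu). \tag{6}$$

The vector $\nabla f_{N,\sigma}(x)$ is a $0$-gradient: select $a_t$ for $t\in\sigma$, select $b_t$ if $t\notin\sigma$ or $b_t(x)<0$, and take $\xi=0$, $u=0$.

The vector $\nabla\hat f_N(x,\mu)$ is a $\mu$-gradient. Here we select, for each $t$, one of $a_t,b_t$ that attains the minimum at $x$. Its value differs from $\phi(a_t,b_t,\mu)$ by at most $\mu/8$, which gives $\|\xi\|\le\sqrt n\,\mu/8$. Its gradient differs from that of $\phi(a_t,b_t,\mu)$ by a multiple of $\nabla(a_t-b_t)$, and this multiple is zero unless $|a_t(x)-b_t(x)|<\mu/2$.

**Lemma 3.** *There is a constant $C$, depending only on the sample, with the following property. Let $x^0,\dots,x^m\in R^n$ and $\delta>0$. Suppose that for each $k<m$ there are a $\mu_k$-gradient $g^k$ at $x^k$, an index set $B_k$ and a vector $r^k$ such that*

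$$x^{k+1}-x^k-r^k\in\operatorname{span}\big(\{g^k\}\cup\{e^i:i\in B_k\}\big),$$

$$\max\big\{\|x^{k+1}-x^k\|,\ \|x^k_{B_k}\|,\ \|g^k_{B_k^c}\|,\ \mu_k\big\}\le\delta,$$

*and that $\sum_{k<m}\|r^k\|\le\delta$. Then $\|x^m-x^0\|\le C\delta$.*

*Proof.* Let $\mathcal H$ consist of $\mathcal H_0$ and the components of all maps $x\mapsto PA^T(Ax+c)$. Here $Ax+c$ ranges over $\mathcal A$, and $P$ ranges over the orthogonal projectors onto $U^\perp$, where $U$ is spanned by the gradients of a subfamily of $\mathcal H_0$. The family $\mathcal H$ is finite. Let $\Lambda\ge1$ bound the norms of its gradients, and put $C_1=1+\sqrt n\max_{\mathcal A}\|A\|$.

Fix $k$ and write $g^k$ as in (6). Let $U=W_{\mathcal H_0}(x^k,\delta)$, let $P$ be the projector onto $U^\perp$, and let $W=W_{\mathcal H}(x^k,C_1\delta)$, so that $U\subseteq W$. The space $U$ contains $u$ and all $e^i$, $i\in B_k$. Therefore

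$$Pg^k=2PA^T(Ax^k+c+\xi),\qquad \|Pg^k\|\le\|g^k_{B_k^c}\|\le\delta.$$

It follows that $\|PA^T(Ax^k+c)\|\le C_1\delta$. So $W$ contains the gradients of the components of $PA^T(Ax+c)$, which are the columns of $A^TAP$. Since $W$ also contains $U$,

$$W\supseteq\operatorname{range}(PA^TAP)=\operatorname{range}(PA^T)\ni Pg^k.$$

As $g^k-Pg^k\in U$, we get $g^k\in W$. Hence $x^{k+1}-x^k-r^k\in W$.

Now put $z^k=x^k-\sum_{j<k}r^j$. Then $\|z^k-x^k\|\le\delta$, $\|z^{k+1}-z^k\|\le2\delta$, and

$$z^{k+1}-z^k\in W_{\mathcal H}(x^k,C_1\delta)\subseteq W_{\mathcal H}(z^k,(C_1+\Lambda)\delta).$$

Thus $z^0,\dots,z^m$ is a $(C_1+\Lambda)\delta$-chain. Lemma 2 gives the claim with $C=1+C_{\mathcal H}(C_1+\Lambda)$. □

## 3 The algorithm

Each iteration considers the piece selected by $J_{N_k}$ at the current point and the piece selected at a shifted point. For each of them we compute a projected BB step, as in Birgin et al. [6]. The shift only selects a piece, and both steps start from the current point.

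**ALGORITHM 1.**

**S0** Choose $x^0\ge0$, $N_0=N_0^{\min}\in\{1,\dots,N_{\max}\}$, $\eta,\beta\in(0,1)$, $\kappa>0$, $0<\alpha_{\min}\le\alpha_0<\infty$ and $\alpha_{\max}\in[\alpha_0,\infty]$. Choose tolerances $\varepsilon_k\ge0$ and shifts $w^k\in R^n$. Set $k=0$.

**S1** Put $\Sigma_k=\big\{J_{N_k}(x^k),\ J_{N_k}(\max\{x^k+w^k,0\})\big\}$.

**S2** For each $\sigma\in\Sigma_k$ compute $g_\sigma=\nabla f_{N_k,\sigma}(x^k)$ and $d_\sigma=-\min\{x^k,g_\sigma/\alpha_k\}$. Let $\nu_\sigma$ be the largest $\nu\in\{1,\beta,\beta^2,\dots\}$ with

$$\hat f_{N_k}(x^k+\nu d_\sigma)\le f_{N_k,\sigma}(x^k)+\eta\nu g_\sigma^Td_\sigma+\varepsilon_k, \tag{7}$$

and put $D_\sigma=-\nu_\sigma g_\sigma^Td_\sigma$.

**S3** Choose $\sigma_k\in\Sigma_k$ minimizing $f_{N_k,\sigma}(x^k)-\frac\eta2D_\sigma$. Denote the corresponding $g_\sigma,d_\sigma,\nu_\sigma,D_\sigma$ by $g^k,d^k,\nu_k,dm_k$. Put $x^{k+1}=x^k+\nu_kd^k$.

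**S4** Let $s=x^{k+1}-x^k$ and $y=\nabla f_{N_k,\sigma_k}(x^{k+1})-g^k$. If $s^Ty>0$, let $\alpha_{k+1}$ be the projection of either $s^Ty/\|s\|^2$ or $\|y\|^2/s^Ty$ onto $[\alpha_{\min},\alpha_{\max}]$. Otherwise put $\alpha_{k+1}=\alpha_{\min}$.

**S5** Obtain $N_{k+1}$ and $N^{\min}_{k+1}$ from Algorithm 2, increase $k$ by one and return to S1.

The sample size is subject only to two safeguards. They are those of [16], [17], with a fixed threshold $\kappa$ in place of the thresholds based on the sample variance. If the size $N_{k+1}$ has been used before, $\ell(k)\le k$ denotes the first iteration of the most recent period in which it was used.

**ALGORITHM 2.**

**S1** If $dm_k<\kappa$, put $N_{k+1}=N_{\max}$. Otherwise choose any $N_{k+1}\in\{N_k^{\min},\dots,N_{\max}\}$.

**S2** Put $N^{\min}_{k+1}=N_{k+1}$ if $N_{k+1}>N_k$, the size $N_{k+1}$ has been used before, and

$$\hat f_{N_{k+1}}(x^{\ell(k)})-\hat f_{N_{k+1}}(x^{k+1})<\kappa.$$

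Otherwise put $N^{\min}_{k+1}=N^{\min}_k$.

The free choice in S1 can be made by balancing $dm_k$ against the lack of precision, as in [17]. In particular, the sample size may decrease as well as increase.

## 4 Convergence analysis

We show in turn that the full sample is reached, that the iterates converge, and that their limit is a local minimizer. After that we return to the smoothing method. The two assumptions concern only sequences chosen by the user.

**A 1.** *The tolerances satisfy $\varepsilon_k\to0$.*

**A 2.** *For every $v\in\{\pm e^1,\dots,\pm e^n\}$ and every integer $l\ge0$, we have $w^k=2^{-l}v$ for infinitely many $k$.*

To satisfy A2, list the vectors $2^{-l}v$ with $l\le m$, successively for $m=0,1,2,\dots$. Any finite number of zero shifts may be inserted between consecutive entries. A zero shift needs only one line search, so the second line search can be made as rare as desired.

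**Lemma 4.** *Algorithm 1 is well defined, $x^k\ge0$, and $\alpha_k\le\bar\alpha:=\max\{1,\alpha_0,L\}$. There are $\gamma>0$ and $\theta\in(0,1)$, depending only on the sample and on $\alpha_{\min},\alpha_0,\eta,\beta$, such that $dm_k\ge\gamma\|d^k\|^2$ and*

$$\hat f_{N_k}(x^{k+1})+\frac\eta2dm_k\le\theta f_{N_k,\sigma}(x^k)+(1-\theta)f^*_{N_k,\sigma}+\varepsilon_k \tag{8}$$

*for all $k$ and all $\sigma\in\Sigma_k$.*

*Proof.* A convex function with $L$-Lipschitz gradient satisfies $\|y\|^2/L\le s^Ty\le L\|s\|^2$, see Theorem 2.1.5 in [22]. So both quotients in S4 are at most $L$, and $\alpha_k\le\bar\alpha$.

Assume $x=x^k\ge0$ and fix $\sigma\in\Sigma_k$. Write $g=g_\sigma$, $d=d_\sigma$ and $N=N_k$. Then $x+\nu d\ge0$ for $\nu\in[0,1]$, and a componentwise check gives $-g^Td\ge\alpha_k\|d\|^2$. By Lemma 1 a) and b),

$$\hat f_N(x+\nu d)\le f_{N,\sigma}(x+\nu d)\le f_{N,\sigma}(x)+\nu\Big(1-\frac{L\nu}{2\alpha_{\min}}\Big)g^Td.$$

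Hence (7) holds for all $\nu\in(0,1]$ with $\nu\le2(1-\eta)\alpha_{\min}/L$. The line search therefore stops with

$$\nu_\sigma\ge\underline\nu:=\min\{1,\ 2\beta(1-\eta)\alpha_{\min}/L\}.$$

In particular $x^{k+1}\ge0$, and we can take $\gamma=\underline\nu\,\alpha_{\min}$.

Let $\Gamma=f_{N,\sigma}(x)-f^*_{N,\sigma}$, let $z$ be as in (3), and put $\lambda=\min\{1,1/(\bar\alpha H)\}$. The vector $d$ minimizes $g^Tu+\frac{\alpha_k}2\|u\|^2$ subject to $x+u\ge0$. Comparing it with $u=\lambda(z-x)$ and using convexity, we get

$$g^Td\le\lambda g^T(z-x)+\frac{\bar\alpha\lambda^2}2\|z-x\|^2\le-\lambda\Gamma+\frac{\bar\alpha H\lambda^2}2\Gamma\le-\frac\lambda2\Gamma.$$

Thus $D_\sigma\ge\underline\nu\lambda\Gamma/2$. By (7) and the choice in S3,

$$\hat f_N(x^{k+1})+\frac\eta2dm_k\le f_{N,\sigma_k}(x)-\frac\eta2dm_k+\varepsilon_k\le f_{N,\sigma}(x)-\frac\eta2D_\sigma+\varepsilon_k.$$

This gives (8) with $\theta=1-\eta\underline\nu\lambda/4$. □

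The next lemma replaces summability of the tolerances by the fact that the pieces have finitely many optimal values.

**Lemma 5.** *Let A1 hold and let $N_k=N$ for all large $k$. Then there are $\bar v\in R$ and $k_0$ such that $E_k=\hat f_N(x^k)-\bar v$ satisfies*

$$E_k\ge0,\qquad E_{k+1}+\frac\eta2dm_k\le\theta E_k+\varepsilon_k,\qquad k\ge k_0. \tag{9}$$

*In particular, $E_k\to0$ and $dm_k\to0$.*

*Proof.* Let $V=\{f^*_{N,\sigma}:\sigma\subseteq T_N\}$, and let $\rho>0$ be a lower bound for the distances between distinct elements of $V$. Let $v_k$ be the largest element of $V$ not exceeding $\hat f_N(x^k)$. By Lemma 1 b), $v_k$ exists and $v_k\ge f^*_{N,J_N(x^k)}$. For large $k$, inequality (8) with $\sigma=J_N(x^k)$ gives

$$\hat f_N(x^{k+1})+\frac\eta2dm_k\le\theta\hat f_N(x^k)+(1-\theta)v_k+\varepsilon_k. \tag{10}$$

Take $k$ so large that also $\varepsilon_k\le(1-\theta)\rho$. If $v\in V$ and $v>v_k$, then $\hat f_N(x^k)<v$ and $v_k\le v-\rho$. So the right side of (10) is smaller than $v$. Hence $v_{k+1}\le v_k$.

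Since $V$ is finite, $v_k$ is eventually equal to a constant $\bar v$, and (10) becomes (9). The two limits follow from (9), $\theta<1$ and A1. □

The first half of the following proof adapts the argument of [16], [17].

**Theorem 1.** *If A1 holds, then $N_k=N_{\max}$ for all sufficiently large $k$.*

*Proof.* Suppose that $N_k$ is not eventually constant, and let $\bar N$ be the largest size used infinitely often. From some iteration on, $N_k\le\bar N$. Let $m_0<m_1<\dots$ be all later iterations $m$ with $N_{m-1}<N_m=\bar N$. There are infinitely many of them, and $\ell(m_{j+1}-1)=m_j$.

The lower bound is never raised to $\bar N$ at these iterations, since the sample size would then remain constant. By S2 of Algorithm 2,

$$\hat f_{\bar N}(x^{m_{j+1}})\le\hat f_{\bar N}(x^{m_j})-\kappa\qquad\text{for all }j,$$

which contradicts $\hat f_{\bar N}\ge0$.

So $N_k$ is eventually constant. Lemma 5 gives $dm_k\to0$, and S1 of Algorithm 2 shows that the constant is $N_{\max}$. □

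Theorems 2 and 3 together form the main result.

**Theorem 2.** *Let A1 hold. For every sample and every $x^0\ge0$, the sequence generated by Algorithm 1 converges to a point $x^*\ge0$. Estimate (2) holds with $\theta$ from Lemma 4 and an implied constant that may depend on the run. In particular:*

*a) if $\varepsilon_k=O(\zeta^k)$ for some $\zeta\in(0,1)$, then $x^k\to x^*$ R-linearly;*

*b) if $\varepsilon_k=O(k^{-p})$ for some $p>0$, then $\|x^k-x^*\|=O(k^{-p/2})$.*

*Proof.* By Theorem 1, (9) holds with $N=N_{\max}$. Iterating it gives $E_k=O(R_k)$ and

$$E_j\le E_k+\frac1{1-\theta}\sup_{i\ge k}\varepsilon_i,\qquad j\ge k\ge k_0.$$

By (9) and Lemma 4, $\frac{\eta\gamma}2\|d^j\|^2\le E_j+\varepsilon_j$. Hence there is $C_2>0$ such that

$$\|d^j\|\le C_2\sqrt{R_k},\qquad j\ge k\ge k_0.$$

Let $B_j=\{i:x^j_i<g^j_i/\alpha_j\}$. Then $d^j_i=-x^j_i$ for $i\in B_j$, and $d^j_i=-g^j_i/\alpha_j$ otherwise. So $x^{j+1}-x^j$ lies in the span of $g^j$ and the vectors $e^i$, $i\in B_j$. Furthermore,

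$$\|x^{j+1}-x^j\|\le\|d^j\|,\qquad\|x^j_{B_j}\|\le\|d^j\|,\qquad\|g^j_{B_j^c}\|\le\bar\alpha\|d^j\|.$$

Each $g^j$ is a $0$-gradient at $x^j$. Apply Lemma 3 to $x^k,\dots,x^m$ with $r^j=0$ and $\delta=\bar\alpha C_2\sqrt{R_k}$. It gives

$$\|x^m-x^k\|\le C\bar\alpha C_2\sqrt{R_k},\qquad m\ge k\ge k_0.$$

By A1, $R_k\to0$, so $\{x^k\}$ is a Cauchy sequence. Its limit $x^*$ is nonnegative, and $\hat f_{N_{\max}}(x^*)=\bar v$ by continuity. Letting $m\to\infty$ and using $E_k=O(R_k)$, we obtain (2).

Splitting the sum in $R_k$ at $k/2$ gives $R_k=O(\theta^{k/2}+\sup_{j\ge k/2}\varepsilon_j)$. This proves a) and b). □

**Theorem 3.** *Let A1 and A2 hold. For every sample and every $x^0\ge0$, the limit $x^*$ of the sequence generated by Algorithm 1 is a local minimizer of $\hat f_{N_{\max}}$ on $R^n_+$.*

*Proof.* We omit the index $N_{\max}$. Call $\sigma$ active at $x\ge0$ if $f_\sigma(x)=\hat f(x)$. By continuity, $x^*$ has a neighborhood $O$ in $R^n_+$ such that every piece active at a point of $O$ is active at $x^*$.

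Suppose that $x^*$ is not a local minimizer. Take a point of $O$ with a smaller objective value and a piece $\sigma'$ active there. Then $\sigma'$ is active at $x^*$, but $x^*$ does not minimize $f_{\sigma'}$ over $R^n_+$. Since $f_{\sigma'}$ is convex and smooth, the optimality conditions fail in some coordinate $i$. That is, either $[\nabla f_{\sigma'}(x^*)]_i<0$, or $[\nabla f_{\sigma'}(x^*)]_i>0$ and $x_i^*>0$.

Put $v=e^i$ in the first case and $v=-e^i$ in the second. For a sufficiently large fixed $l$, the point $y=x^*+2^{-l}v$ belongs to $O$ and satisfies

$$\hat f(y)\le f_{\sigma'}(y)<f_{\sigma'}(x^*)=\hat f(x^*).$$

By A2, there is an infinite set $\mathcal K$ of iterations with $w^k=2^{-l}v$. Along $\mathcal K$, the points $y^k=\max\{x^k+w^k,0\}$ converge to $y$. Passing to an infinite subset, we may assume that $N_k=N_{\max}$ and that $J(y^k)$ is the same set $\sigma$ for all $k\in\mathcal K$. By continuity $\sigma$ is active at $y$, and hence at $x^*$. Therefore

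$$f^*_\sigma\le f_\sigma(y)=\hat f(y)<\hat f(x^*)=f_\sigma(x^*).$$

Since $\sigma\in\Sigma_k$ for $k\in\mathcal K$, we can pass to the limit in (8) along $\mathcal K$. This gives

$$\hat f(x^*)\le\theta\hat f(x^*)+(1-\theta)f^*_\sigma<\hat f(x^*),$$

a contradiction. □

We finish with the smoothing method, Algorithm 1 of [17], and first recall the properties of it that we need. Its smoothing parameters $\mu_k>0$ are nonincreasing, its tolerances $\varepsilon_k>0$ are summable, and $\alpha_k\ge\alpha_{\min}>0$. With $g^k=\nabla\hat f_{N_k}(x^k,\mu_k)$ and a fixed $\tau>0$, its direction is

$$d_i^k=\begin{cases}-g_i^k/\alpha_k,& g_i^k\le0,\\ -g_i^k/(\alpha_k+g_i^k/x_i^k),& g_i^k>0,\ x_i^k>\tau,\\ -x_i^k,& g_i^k>0,\ x_i^k\le\tau.\end{cases} \tag{11}$$

The next iterate is $x^{k+1}=x^k+\nu_kd^k\ge0$ with $\nu_k\in[0,1]$, where $\nu_k=0$ represents the null steps taken in its step S3. With $dm_k=-\nu_k(g^k)^Td^k\ge0$,

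$$\hat f_{N_k}(x^{k+1},\mu_k)\le\hat f_{N_k}(x^k,\mu_k)-\eta\,dm_k+\varepsilon_k. \tag{12}$$

The lack of precision is $\pi_k=\varrho\,\hat s_k/\sqrt{N_k}$. Here $\varrho>0$ is a fixed normal quantile, and $\hat s_k$ is the sample standard deviation of the $N_k$ smoothed squared residuals at $(x^k,\mu_k)$.

The sample size has a nondecreasing lower bound $N_k^{\min}$. A null step with $\pi_k>0$ raises this bound to $N_{\max}$. If any other step increases the sample size to a value used before, the bound is raised to $N_{k+1}$ unless

$$\hat f_{N_{k+1}}(x^{\ell(k)},\mu_{k+1})-\hat f_{N_{k+1}}(x^{k+1},\mu_{k+1})\ge(k+1-\ell(k))\frac{N_{k+1}}{N_{\max}}\pi_{k+1}. \tag{13}$$

**Theorem 4.** *Let $\{x^k\}$ be generated by Algorithm 1 of [17], with summable tolerances, and suppose that $\pi_k\ge\kappa>0$ for all large $k$. Then $\{x^k\}$ is bounded. If in addition $\mu_k\to0$ and $\min\{x^k,g^k\}\to0$, then its set of accumulation points has diameter at most $2C\sqrt n\,\tau$, with $C$ from Lemma 3.*

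*Proof.* We use an elementary fact. Suppose that nonnegative sequences satisfy

$$u_{j+1}+v_j\le(1+\Delta_j)(u_j+\Delta'_j),\qquad\sum_j(\Delta_j+\Delta_j')<\infty. \tag{14}$$

Then $\{u_j\}$ is bounded and $\sum_jv_j<\infty$. To see this, divide by $\prod_{i\le j}(1+\Delta_i)$ and sum over $j$.

Suppose that $N_k$ is not eventually constant. Then there are only finitely many null steps. Define $\bar N$ and $m_j$ as in the proof of Theorem 1, with $m_0$ sufficiently large. As there, the lower bound cannot be raised to $\bar N$, so (13) holds for $k+1=m_{j+1}$. Hence

$$\hat f_{\bar N}(x^{m_{j+1}},\mu_{m_{j+1}})+\frac\kappa{N_{\max}}\le\hat f_{\bar N}(x^{m_j},\mu_{m_{j+1}}).$$

By (5), this gives (14) with $u_j=\hat f_{\bar N}(x^{m_j},\mu_{m_j})$, $v_j=\kappa/N_{\max}$ and $\Delta_j=\Delta_j'=\sqrt n(\mu_{m_j}-\mu_{m_{j+1}})/8$. This is impossible, because $\sum_jv_j=\infty$.

So $N_k=N$ for all large $k$. For these $k$, (5) and (12) give (14) with

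$$u_k=\hat f_N(x^k,\mu_k),\quad v_k=\eta\,dm_k,\quad\Delta_k=\frac{\sqrt n}8(\mu_k-\mu_{k+1}),\quad\Delta'_k=\Delta_k+\varepsilon_k.$$

Thus the values $\hat f_N(x^k,\mu_k)$ are bounded and $\sum_kdm_k<\infty$. The gradient of $\phi(a_t,b_t,\mu)$ is a convex combination of $\nabla a_t$ and $\nabla b_t$, so $\{g^k\}$ is bounded as well.

Let $B_k$ be the set of indices in the third case of (11). Then

$$\|x^k_{B_k}\|\le\sqrt n\,\tau,\qquad\|x^{k+1}-x^k\|\le\sqrt n\,\tau+\|g^k_{B_k^c}\|/\alpha_{\min}. \tag{15}$$

Put $r_i^k=\nu_k(d_i^k+g_i^k/\alpha_k)$ in the second case of (11), and $r_i^k=0$ otherwise. Then $x^{k+1}-x^k-r^k+(\nu_k/\alpha_k)g^k$ is supported on $B_k$. In the second case,

$$r_i^k=-\frac{\nu_kg_i^kd_i^k}{\alpha_kx_i^k},\qquad x_i^k>\tau.$$

Since $-g_i^kd_i^k\ge0$ for every $i$, we obtain $\|r^k\|\le dm_k/(\alpha_{\min}\tau)$. Hence $\sum_k\|r^k\|<\infty$. All hypotheses of Lemma 3 now hold with one finite $\delta$ for every $m$, so $\{x^k\}$ is bounded.

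For the last statement, note that for $i\notin B_k$ the number $\min\{x^k_i,g^k_i\}$ either equals $g_i^k$ or exceeds $\tau$. Therefore $\|g^k_{B_k^c}\|\to0$. By (15), Lemma 3 applies to every sufficiently late segment of the sequence with $\delta=2\sqrt n\,\tau$. □

**Remark.** Theorem 4 shows that the boundedness hypothesis in the convergence theorems of [17] is redundant, with no $R_0$ condition. The two additional limits in Theorem 4 are those asserted in Theorem 2 and formula (32) of [17].

The remaining hypothesis $\pi_k\ge\kappa$ is a real restriction. The sample standard deviation of $N$ nonnegative numbers is at most $\sqrt N$ times their mean, so $\pi_k\le\varrho\hat f_{N_k}(x^k,\mu_k)$. The hypothesis therefore fails whenever $\mu_k\to0$ and the iterates approach a zero of $\hat f_{N_{\max}}$. Theorems 1–3 cover that case too.

## 5 Examples

All three examples have $n=1$ and $N_0=N_0^{\min}=N_{\max}$.

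**Example 1.** The conclusion of Theorem 3 fails for the method of [17], even under all of its assumptions. Take the two scenarios $(M,q)=(-1,2)$ and $(0,0)$. For $x\ge0$ we have $\hat f_2(x)=\frac12\min\{x,2-x\}^2$, and $x=1$ is a strict local maximizer.

Let $x^0=1$ and $\mu_0\le1$. The smoothed gradient at $1$ vanishes for every $\mu\in(0,1]$, so $x^k=1$ for all $k$. The iterates are bounded, and $\pi_k=\frac\varrho2(1-\mu_k/8)^2$ stays away from zero.

**Example 2.** Assumption A2 cannot be omitted from Theorem 3. Take the scenarios $(-1,2)$ and $(1,-2)$. Then $\hat f_2(x)=(x-1)^2+1$ on $[0,1]$, and $\hat f_2(x)=(x-2)^2$ for $x\ge1$.

Let $w^k=0$, $\alpha_{\min}=\alpha_0=4$ and $\eta=1/2$. From every $x^0\in[0,1)$, Algorithm 1 keeps $\alpha_k=4$, accepts full steps and gives $x^{k+1}=(x^k+1)/2$. The limit $1$ is not a local minimizer.

**Example 3.** For the range of parameters covered by Theorem 2, assumption A1 cannot be omitted and the exponent in b) cannot be improved. Take the single scenario $(1,-1)$, so that $\hat f_1(x)=(x-1)^2$ and $J_1(x)=\emptyset$ for all $x$. Let $x^0=2$, $\alpha_{\min}=\alpha_0=\alpha_{\max}=1$ and $\eta=\beta=1/4$. Let $\{\varepsilon_k\}\subset(0,1]$ be nonincreasing, and let the shifts be arbitrary.

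Put $z_k=x^k-1$. If $|z_k|\le1$, then $d^k=-2z_k$. Condition (7) holds for $\nu=1$ exactly when $z_k^2\le\varepsilon_k$, and it always holds for $\nu=1/4$. Hence

$$z_{k+1}=\begin{cases}-z_k,& z_k^2\le\varepsilon_k,\\ z_k/2,& z_k^2>\varepsilon_k.\end{cases}$$

By induction, $\varepsilon_k/4\le z_k^2\le1$. Consequently,

$$|x^k-1|\ge\frac{\sqrt{\varepsilon_k}}2,\qquad|x^{k+1}-x^k|\ge\frac{\sqrt{\varepsilon_k}}4.$$

If $\varepsilon_k\not\to0$, the sequence does not converge. If $\varepsilon_k=(k+1)^{-p}$, it converges to $1$ with an error of exact order $k^{-p/2}$, and for $p\le2$ its length is infinite.
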